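# The Price of Label Noise in Strategyproof RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleine Buening, Gan, Mandal and Kwiatkowska recently studied offline RLHF with $k$ strategic labelers who each provide $n$ Bradley–Terry labels. They proposed a median-based algorithm and bounded the gain from misreporting by $\tilde O(n^{-1/2})$. We ask how small this gain can be made. In their model, for symmetric unimodal populations in any fixed dimension $d\ge2$, we show that the least gain compatible with suboptimality $\Delta\gtrsim k^{-1/2}+n^{-1/2}$ is

$$\tilde\Theta\left(\frac{1}{k\Delta\sqrt n\,(1+b\Delta\sqrt n)}\right),$$

where $b\ge0$ is a lower bound on the norm of a labeler's reward parameter. When labelers have non-negligible stakes, the trade-off is therefore $\varepsilon\Delta^2nk=\tilde\Theta(1)$, where $\varepsilon$ is the gain. The rate is attained by majority votes on randomly tilted feature directions, even against arbitrary relabeling. The lower bound holds even when labelers can only imitate other honest labelers. In that case it is caused by disagreement: for unanimous populations, the gain can be made smaller than any power of $1/n$. Our results hold for contextual bandits and Markov decision processes.

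## 1 Introduction

Reinforcement Learning from Human Feedback (RLHF) fits one policy to comparisons supplied by many people. If these people want different things, the learning algorithm acts as a voting rule, and labelers may profit from manipulating it. Unlike an ordinary voting rule, it never sees a ballot. It sees only a noisy sample of each labeler's preferences.

Kleine Buening et al. [1] formalized this problem for linear rewards. When the feature occupancies of the policies form a hyperrectangle, the coordinate-wise median of the reward parameters is strategyproof. Their Pessimistic Median of MLEs must estimate these parameters, and the resulting bound on the gain from misreporting is of order $n^{-1/2}$. They also chose their definition of strategyproofness with noise in mind. A labeler may replace her reward parameter, but she may not clean up her sampled labels.

This leaves open whether the remaining incentive is necessary. Under that definition a liar suffers the same noise as an honest labeler, so lower bounds for estimation do not apply. The impossibility theorem of [1] does not apply either, since it concerns other policy spaces. We therefore ask: *how much manipulability does label noise force on an algorithm that nearly maximizes welfare?*

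We answer this question up to logarithmic factors. Our contributions are as follows.

- **Without disagreement, noise is almost free.** If welfare is required only for unanimous populations, the gain of labelers with non-negligible stakes can be made $O(n^{-r})$ for every $r$ (Proposition 3.3).
- **With disagreement, it is not.** We prove the lower bound in the abstract for every algorithm and every choice of comparisons. It holds up to constants when labelers may report arbitrary labels (Theorem 3.4), and up to logarithms under the definition of [1] (Theorem 3.5). The second bound is our main result. It rests on a new identity for strategyproof rules (Lemma 3.6), which implies that a rule following the majority at one scale must also follow it at much finer scales.
- **The lower bounds are attained.** We introduce Tilted Majority of MLEs (Section 4). For $n\ge k$ and suboptimality $O(k^{-1/2})$, it improves the $n^{-1/2}$ bound of [1] to:
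  - **a)** $O((nk)^{-1/2})$ for all labelers;
  - **b)** $O(1/n)$ for labelers with non-negligible stakes.

## 2 Related Work

**Strategic Feedback in RLHF.** The closest work is [1], whose model we use. Other approaches rely on payments [4, 5]. Hao and Duan [3] avoid payments, but study scalar preferences and truthfulness in Bayesian equilibrium. Wojtowicz et al. [2] show that voting issue by issue is strategyproof when the feasible set is a zonotope, and they explicitly leave estimation aside. To our knowledge, none of this work determines the optimal incentive error as a function of the number of labels.

**Randomized and Approximately Strategyproof Voting.** Mixtures of votes on two alternatives go back to Gibbard [6]. Barberà, Bogomolnaia and van der Stel [7] consider integrals of such votes, and the noiseless version of our algorithm is of this kind. They also show that sufficiently smooth strategyproof rules are mixtures of one-voter rules. Since noise smooths any rule, this is a qualitative precursor of Theorem 3.5. Obtaining approximate truthfulness by limiting individual influence is due to McSherry and Talwar [8] and, in voting, Birrell and Pass [9]. This idea accounts for the factor $1/(k\Delta)$ in our upper bound.

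**Statistical Tools.** We use the standard analysis of the Bradley–Terry MLE [10], higher-order bias correction [11], and Gaussian perturbation to make a linear optimization problem smooth [12]. Lower bounds by moment matching go back to [13]. The resolution limit that we exploit is analogous to the one for learning a population of binomial parameters [14]. For one agent, Lemma 3.6 is an approximate form of Myerson's payment identity [15].

## 3 Problem Formulation

We begin with contextual bandits and treat MDPs in Section 5.

**Labelers and Policies.** Labeler $i\in[k]$ has reward function $\langle\theta_i,\phi(s,a)\rangle$, where $\phi$ is a known map into $\mathbb R^d$ and $d\ge2$. Her utility for a policy $\pi$ is $\langle\theta_i,z_\pi\rangle$, where $z_\pi=\mathbb E_s[\phi(s,\pi(s))]$. We normalize $\|\theta_i\|_2\le1$ and write

$$\Theta_b=\{\theta\in\mathbb R^d: b\le\|\theta\|_2\le1\},\qquad 0\le b\le\tfrac12 .$$

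We call $\|\theta_i\|_2$ the labeler's *stake*. We work with the standard case of the hyperrectangle assumption of [1].

**Assumption 1.** The set of feature occupancies $z_\pi$ is $[-1,1]^d$.

**Offline RLHF.** Labeler $i$ is shown $n$ fixed pairs of actions. Their feature differences $v^{i,1},\dots,v^{i,n}$ have Euclidean norm at most $G$, where $G\ge1$. Under the Bradley–Terry law $P^i_\theta$, her labels $o^i\in\{0,1\}^n$ are independent, and the $j$-th is $0$ with probability $\operatorname{sig}(\langle\theta,v^{i,j}\rangle)$. Here $\operatorname{sig}(t)=1/(1+e^{-t})$.

An algorithm maps $(o^1,\dots,o^k)$ to a point $\hat z\in[-1,1]^d$. Utilities are linear, so we identify a randomized algorithm with its mean output.

**Strategic Labeling.** We use two notions of manipulation.

**Definition 3.1.** An algorithm is *$\varepsilon$-strategyproof on $\Theta_b$* if, for all $i$, all labels $o^{-i}$ of the others, and all $\theta,\tilde\theta\in\Theta_b$,

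$$\mathbb E_{o\sim P^i_{\tilde\theta}}\langle\theta,\hat z(o,o^{-i})\rangle\le \mathbb E_{o\sim P^i_{\theta}}\langle\theta,\hat z(o,o^{-i})\rangle+\varepsilon .$$

It is *strongly* $\varepsilon$-strategyproof on $\Theta_b$ if this holds with the left side replaced by $\max_o\langle\theta,\hat z(o,o^{-i})\rangle$.

For $b=0$, the first notion is that of [1]. The strong notion implies it, and also covers labelers who correct their own noise.

**Learning Objective.** Let $\bar\theta=\frac1k\sum_i\theta_i$. The loss in average social welfare is

$$\mathrm{SubOpt}(\hat z)=\|\bar\theta\|_1-\langle\bar\theta,\hat z\rangle .$$

The welfare analysis in [1] uses that the median of independently drawn parameters is close to their mean. This requires an assumption on the population: it fails, for example, if a coordinate equals $-1/4$ or $1/2$ with equal probability.

We call a distribution on $\Theta_0$ with mean $\mu$ *symmetric unimodal* if all its one-dimensional projections are. Equivalently, for each $u$, the variable $\langle u,\theta-\mu\rangle$ has the law of $SU$, with $U$ uniform on $[-1,1]$ and $S\ge0$ independent of $U$. Examples include point masses, symmetrically truncated Gaussians, and uniform distributions on centrally symmetric convex sets.

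**Definition 3.2.** An algorithm is *$\Delta$-optimal* if $\mathbb E[\mathrm{SubOpt}(\hat z)]\le\Delta$ whenever the labelers are drawn independently from a symmetric unimodal population and label truthfully.

Our results are expressed in terms of

$$R=\frac{1}{k\Delta\sqrt n\,(1+b\Delta\sqrt n)},\qquad L=\lceil2\log(nk)\rceil .$$

We have not optimized numerical constants. Full proofs are in Appendix A.

### 3.1 Without Disagreement, Noise Is Almost Free

Estimation error alone does not force a polynomial incentive to misreport.

**Proposition 3.3.** *Fix $d$, $b>0$, $\Delta>0$ and $r\in\mathbb N$. Suppose the comparisons of labeler 1 consist of $n/d$ copies of each basis vector. For all large $n$ divisible by $d$, some algorithm is $O(n^{-r})$-strategyproof on $\Theta_b$ and has expected suboptimality at most $\Delta$ whenever $\theta_1=\dots=\theta_k$.*

*Proof Sketch.* Let labeler 1 choose her favorite point of a smooth convex body close to the cube. Her choice is a smooth function of her label probabilities, so it can be estimated with bias $O(n^{-r})$. Only the bias affects her incentives. ∎

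### 3.2 Lower Bounds under Disagreement

We first consider the strong notion, for which a direct testing argument is available.

**Theorem 3.4.** *There is $c>0$, depending only on $G$, such that the following holds for $k^{-1/2}\le\Delta\le c$ and any comparisons. If an algorithm is $\Delta$-optimal and strongly $\varepsilon$-strategyproof on $\Theta_b$, then $\varepsilon\ge cR$.*

*Proof Sketch.* High welfare forces a group of $O(k\Delta)$ labelers to be decisive on the first feature, even when their weights on it are only of order $b\Delta+n^{-1/2}$. A labeler whose options change this quickly with her parameter loses utility when the algorithm confuses her with a nearby type. ∎

This argument charges the algorithm for its variance. By Proposition 3.3, variance is harmless under the definition of [1]. Our main theorem shows that almost the same bound holds nevertheless.

**Theorem 3.5.** *There are $c,C>0$, depending only on $G$, such that the following holds for $k^{-1/2}\le\Delta\le c$, $n\ge CL^3$ and any comparisons. If an algorithm is $\Delta$-optimal and $\varepsilon$-strategyproof on $\Theta_b$, then*

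$$\varepsilon\ \ge\ \frac{c}{k\Delta\sqrt n\;L\,(L^{3/2}+b\Delta\sqrt n)} .$$

For fixed $k$, $\Delta$ and $b>0$, this is $\Omega(1/(n\log n))$. The key step is the following identity. We write $[s]_T$ for coordinate-wise clipping to $[-T,T]$, and apply $\operatorname{sign}$ coordinate-wise, with $\operatorname{sign}(0)=0$.

**Lemma 3.6.** *Let $T,h>0$. Let $x,y:[-T-\frac h2,T+\frac h2]^m\to\mathbb R$ be continuous, with $|x|\le1$, and suppose that*

$$s_i\,x(s)+y(s)\ \ge\ s_i\,x(s_i',s_{-i})+y(s_i',s_{-i})-\varepsilon\qquad\text{for all } i,\ s,\ s_i' .$$

*Let $x_h(s)=\mathbb E\,x(s+\xi)$ with $\xi$ uniform on $[-\frac h2,\frac h2]^m$. Define $y_h$ likewise, and put $D=y_h(T\mathbf 1)-y_h(-T\mathbf 1)$. Then for every $r\in\mathbb R^m$,*

$$\left|\int_{\mathbb R}\Big(x_h\big([t\mathbf 1+r]_T\big)-x_h\big(T\operatorname{sign}(t\mathbf 1+r)\big)\Big)\,dt-D\right|\ \le\ h+\frac{2m\varepsilon T}{h}.$$

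The number $D$ does not depend on $r$. Averaged over a common shift $t$, the response of the rule to small disagreements $r$ is thus determined by its response to the extreme reports $\pm T$.

*Proof Sketch of Theorem 3.5.* Welfare forces the algorithm to follow the majority of a small group whose members report $\pm T$. By Lemma 3.6, it must then track the median of that group to within about $\sqrt{k\Delta\varepsilon T}$. However, two distributions can have medians about $(nL)^{-1/2}$ apart and produce almost identically distributed labels. Comparing the two scales gives the bound. ∎

## 4 Matching the Lower Bounds: Tilted Majority of MLEs

On the cube, a coordinate-wise median amounts to one majority vote per feature. A labeler whose weight on some feature is of order $n^{-1/2}$ has that vote misread with constant probability. If she is pivotal, this costs her order $n^{-1/2}$, however large her stake is. We avoid this by voting on slightly random directions, on which a labeler with a large stake is rarely close to indifferent.

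**MLEs and Coverage.** As in [1], assume that $\Sigma_i=\frac1n\sum_j v^{i,j}(v^{i,j})^\top$ is invertible, and let $\kappa_i=\max_{z\in[-1,1]^d}\|z\|_{\Sigma_i^{-1}}$ be the uniform coverage coefficient. Put

$$\gamma=\frac1{2+e^{G}+e^{-G}},\qquad \sigma_i=\frac{\kappa_i}{2\gamma}\sqrt{\frac dn},\qquad\sigma=\max_i\sigma_i .$$

Up to constants and logarithms, $\sigma_i$ is the incentive bound of [1].

> **Algorithm 1: Tilted Majority of MLEs**
>
> **Input:** labels $o^1,\dots,o^k$ and a parameter $\eta\in[k^{-1/2},1]$.
>
> 1. For each labeler $i$, compute the MLE $\hat\theta_i$ over the unit ball.
> 2. For a direction $u$, let $V(u)=\frac1k\sum_i\operatorname{sign}\langle u,\hat\theta_i\rangle$ be its vote margin.
> 3. Let $u_j=e_j+\tau\omega$ for $j\in[d]$, where $\tau=\eta/d$ and $\omega\sim N(0,I_d)$.
> 4. Return a policy with feature occupancy
> $$\hat z=\frac1{1+\eta}\sum_{j=1}^d\mathbb E_\omega\Big(\big[V(u_j)/\eta\big]_1\,u_j\Big).$$

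The output is feasible, because $\|\hat z\|_\infty\le(1+d\tau\,\mathbb E|\omega_1|)/(1+\eta)<1$.

### 4.1 Approximate Strategyproofness

**Theorem 4.1.** *Under Algorithm 1, whatever the others report, labeler $i$ gains in expectation at most*

$$\frac{8\sigma_i}{k\eta}\,\min\left\{1,\ \frac{d\,\sigma_i}{\eta\,\|\theta_i\|_2}\right\}$$

*by replacing truthful labels with arbitrary ones.*

*Proof Sketch.* She can gain only on directions where her vote is misread. Each such direction is worth about $\sigma_i$ to her, and her influence on it is of order $1/(k\eta)$. The tilt makes misread directions rare, which gives the second factor. ∎

### 4.2 Social Welfare Maximization

**Theorem 4.2.** *Algorithm 1 is $\Delta$-optimal for $\Delta=163\sqrt d\,\eta+32\,d\,\sigma$.*

*Proof Sketch.* By symmetry and unimodality, the expected margin on a direction is at least proportional to its value to the population. A vote is therefore lost or softened only when little welfare depends on it. ∎

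With $\eta=k^{-1/2}$, the suboptimality is $O(\sqrt{d/k}+d\sigma)$, and the gain of a labeler in $\Theta_b$ is at most $8\min\{\sigma_i/\sqrt k,\ d\sigma_i^2/b\}$. The second expression is quadratic in the bound of [1]. The estimation term in our welfare bound also avoids their factor $k$. On the other hand, it has a factor $d$ and uses uniform coverage, whereas theirs is stated with coverage of the optimal policy.

Together with Section 3.2, this determines the trade-off.

**Corollary 4.3.** *Suppose $\kappa_i\le\kappa$ for all $i$. There are $c,C>0$, depending only on $d$, $G$ and $\kappa$, such that the following hold for $C(k^{-1/2}+n^{-1/2})\le\Delta\le c$.*

1. *The least $\varepsilon$ for which some $\Delta$-optimal algorithm is strongly $\varepsilon$-strategyproof on $\Theta_b$ lies in $[cR,\ CR]$.*
2. *If $n\ge CL^3$, the least $\varepsilon$ for which some $\Delta$-optimal algorithm is $\varepsilon$-strategyproof on $\Theta_b$ lies in $[cR/L^{5/2},\ CR]$. It is at least $cR/L$ when $b\Delta\sqrt n\ge L^{3/2}$.*

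For constant $b>0$ we have $R\asymp1/(nk\Delta^2)$ throughout this range. The optimal incentive error then depends on $n$ and $k$ only through the total number of labels, up to logarithms.

## 5 Extension to Markov Decision Processes

Consider an MDP with horizon $H$ and known transitions. Let $z_\pi=\frac1H\mathbb E_\pi\sum_{t\le H}\phi(s_t,a_t)$, and measure utilities by the average reward $\langle\theta_i,z_\pi\rangle$. Let $v^{i,j}$ be the difference between the total features of two compared trajectories. Labels then follow the law $P^i_\theta$ of Section 3.

Our proofs refer to the environment only through the vectors $z_\pi$ and $v^{i,j}$. Under Assumption 1, all results therefore hold unchanged. The horizon enters through $G$ and the coverage coefficients.

## 6 Discussion

We determined how much manipulability label noise forces on welfare-maximizing RLHF in the model of [1]. The rate $n^{-1/2}$ is necessary only for nearly indifferent labelers, or for accuracy close to $n^{-1/2}$. At fixed stake and accuracy, the correct rate is $1/n$, up to a logarithm. Forbidding labelers to correct their own noise removes almost all incentives when they agree, but saves at most logarithmic factors when their preferences must be aggregated.

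Three points remain open. We do not know whether the logarithms in Theorem 3.5 are necessary. Our bounds do not match in their dependence on dimension and coverage. We also have not determined the trade-off for $\Delta$ below $k^{-1/2}+n^{-1/2}$.

## A Proofs

For $0<\tau\le1/d$ and $u_j=e_j+\tau\omega$, define

$$\Gamma(\theta)=\sum_j\mathbb E_\omega|\langle u_j,\theta\rangle|=\sum_j\mathbb E\big|\theta_j+\tau\|\theta\|_2\,\omega_1\big| .$$

This is a norm, it is $C^\infty$ away from the origin, and $\|\theta\|_1\le\Gamma(\theta)\le2\|\theta\|_1$.

### A.1 Proof of Proposition 3.3

Choose $\tau\le1/d$ with $d^{3/2}\tau\le\Delta/2$, and let $b_0=\min\{b,\Delta/(2\sqrt d)\}$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ on $\Theta_{b_0}$, and compactly supported in $\mathbb R^d\setminus\{0\}$. Define

$$F(\theta)=\frac{\chi(\theta)}{1+d\tau}\nabla\Gamma(\theta)=\frac{\chi(\theta)}{1+d\tau}\sum_j\mathbb E_\omega\big(u_j\operatorname{sign}\langle u_j,\theta\rangle\big).$$

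The map $F$ is smooth and takes values in a compact subset of the open cube. For $\theta\in\Theta_{b_0}$ and any $\tilde\theta$,

$$\langle\theta,F(\tilde\theta)\rangle\le\frac{\Gamma(\theta)}{1+d\tau}=\langle\theta,F(\theta)\rangle .$$

Moreover, $\|\theta\|_1-\langle\theta,F(\theta)\rangle$ is at most $d^{3/2}\tau$ on $\Theta_{b_0}$, and at most $\sqrt d\,b_0$ on the rest of the ball. Both are at most $\Delta/2$. It therefore suffices to compute, from the labels of labeler 1, a point of the cube with mean $F(\theta)+O(n^{-r})$, uniformly in $\theta$.

Let $m=n/d$ and $p_j=\operatorname{sig}(\theta_j)$, and let $\hat p$ be the vector of empirical frequencies. Regard $F$ as a smooth function of $p\in[0,1]^d$. For $l\ge1$, the moment $\mathbb E(\hat p_j-p_j)^l$ is a polynomial in $p_j$ and $1/m$, and it is $O(m^{-l/2})$. Taylor's theorem thus gives linear differential operators $D_l$ with polynomial coefficients such that, for every smooth $\Phi$ and uniformly in $p$,

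$$\mathbb E\,\Phi(\hat p)=\Phi(p)+\sum_{l=1}^{r-1}m^{-l}(D_l\Phi)(p)+O(m^{-r}).$$

Set $F_0=F$ and $F_l=-\sum_{j=1}^lD_jF_{l-j}$, and output $\sum_{l<r}m^{-l}F_l(\hat p)$. Its mean is $F(p)+O(m^{-r})$. For large $m$ it lies in the cube for every $\hat p$. ∎

### A.2 Welfare Forces a Majority Rule on a Small Window

This section is common to both lower bounds. Fix an algorithm that is $\Delta$-optimal and $\varepsilon$-strategyproof on $\Theta_b$. Put $\beta=2000\Delta$, and assume $\Delta\ge k^{-1/2}$ and $\beta\le1/64$.

All parameters below vanish outside the first two coordinates, and we write them as pairs. Let $f(\theta_1,\dots,\theta_k)=(x,y)$ be the first two coordinates of the expected output under truthful labeling. Averaging Definition 3.1 over $o^{-i}$ gives

$$\langle\theta,\ f(\theta',\theta_{-i})-f(\theta,\theta_{-i})\rangle\le\varepsilon\qquad(\theta,\theta'\in\Theta_b). \tag{1}$$

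Fix $T_0>0$ with $\beta b\le T_0\le1/64$, and let $b'=\max\{b,32T_0\}$. Then $b'\le1/2$ and $\beta b'\le T_0$. For a distribution $\nu$ on $[-2T_0,2T_0]$, let $X(\nu)$ be the mean of $x$ when each labeler independently is

- *ordinary* with probability $1-\beta$, with parameter $(r,\frac12)$ and $r$ uniform on $[-\frac{1-\beta}4,\frac{1-\beta}4]$;
- *special* with probability $\beta$, with parameter $(s,b')$ and $s\sim\nu$.

All these parameters lie in $\Theta_b$.

**Lemma A.1.** *Suppose $k\beta\varepsilon\le T_0/2000$. Let $\nu$ put mass $p$ on $[T_0/2,2T_0]$ and mass $1-p$ on $[-2T_0,-T_0/2]$. Then $X(\nu)\ge\frac{19}{20}$ if $p\ge\frac9{16}$, and $X(\nu)\le-\frac{19}{20}$ if $p\le\frac7{16}$.*

*Proof.* By symmetry, assume $p\ge9/16$. Let $\mu=\frac\beta2(p-\frac12)\ge\beta/32$. Consider the symmetric unimodal population $(r,\frac12)$ with $r$ uniform on $[\mu-\frac14,\mu+\frac14]$. It consists of the ordinary labelers, a right fringe of mass $\beta p$, and a left fringe of mass $\beta(1-p)$. On the fringes, $\frac18\le|r|\le\frac38$.

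Each coordinate contributes a nonnegative amount to the suboptimality. The second coordinate gives $\mathbb E(1-y)\le2\Delta$. For the first, let $\bar r$ be the sample mean of $r$. Then

$$|\bar r|-\bar rx\ \ge\ \bar r(1-x)\ \ge\ \mu(1-x)-2|\bar r-\mu| .$$

Since $2\,\mathbb E|\bar r-\mu|\le k^{-1/2}\le\Delta$, we get $\mathbb E(1-x)\le2\Delta/\mu\le64/2000$.

Now replace the fringe labelers one at a time. A labeler $(r,\frac12)$ becomes $(s,b')$, where $s$ is drawn from $\nu$ conditioned on having the sign of $r$. The final profile has the law defining $X(\nu)$.

Consider one replacement, and let $(\delta_x,\delta_y)$ be the change in $f$. Put $a=s/b'$, $a'=2r$ and $a_0=T_0/(2b')$. Applying (1) in both directions gives

$$a\delta_x+\delta_y\ge-\varepsilon/b',\qquad a'\delta_x+\delta_y\le2\varepsilon\le\varepsilon/b' .$$

We have $a_0\le|a|\le\frac1{16}$, $a_0\le\frac1{64}$ and $|a'|\ge\frac14$, and $a,a'$ have the same sign. Hence $a=(1-\lambda)a_0+\lambda a'$ for some $\lambda\in[0,\frac12]$. It follows that

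$$a_0\delta_x+\delta_y\ge-\frac{1+\lambda}{1-\lambda}\cdot\frac{\varepsilon}{b'}\ge-\frac{3\varepsilon}{b'} .$$

So each replacement lowers $x+y/a_0$ by at most $6\varepsilon/T_0$. The expected number of replacements is $k\beta$, and $y\le1$ at the end. Therefore

$$X(\nu)\ge1-\frac{64}{2000}-\frac{2\Delta}{a_0}-\frac{6k\beta\varepsilon}{T_0}\ge1-\frac{64+4+6}{2000}>\frac{19}{20}.\qquad∎$$

### A.3 Proof of Theorem 3.4

Let $h=1/(128G\sqrt n)$, and let $T_0=Nh$ be the smallest positive multiple of $h$ that is at least $\beta b$. Then $h\le T_0\le\beta b+h\le1/64$, so Section A.2 applies.

Fix $i$ and $o^{-i}$, and define

$$U(s)=\max_o\langle(s,b'),\hat z(o,o^{-i})\rangle,\qquad \rho_s(o)=U(s)-\langle(s,b'),\hat z(o,o^{-i})\rangle\ge0 .$$

By strong strategyproofness, $\rho_s$ has mean at most $\varepsilon$ under $P^i_{(s,b')}$ for $|s|\le2T_0$. For every $o$,

$$\rho_{s-h}(o)+\rho_{s+h}(o)\ \ge\ U(s-h)+U(s+h)-2U(s).$$

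Changing a logit by $t$ costs at most $t^2/8$ in KL divergence. The label laws at $s-h$ and $s+h$ thus have divergence at most $1/2$, and total variation distance at most $1/2$ by Pinsker's inequality. Summing the last display against the pointwise minimum of the two laws gives

$$U(s-h)+U(s+h)-2U(s)\le4\varepsilon\qquad(|s|\le T_0). \tag{2}$$

Let $x(s)$ be the mean of $\hat z_1(o,o^{-i})$ under $P^i_{(s,b')}$. Bounding the maximum in $U(s\pm h)$ from below by the mean under this law gives $U(s\pm h)\ge U(s)-\varepsilon\pm h\,x(s)$. Use this at $s=\pm T_0$, and sum (2) over $s=-T_0,-T_0+h,\dots,T_0$. We obtain

$$h\big(x(T_0)-x(-T_0)\big)\le4\varepsilon(2N+1)+2\varepsilon\le14N\varepsilon .$$

Average over $o^{-i}$, and move the special labelers from $-T_0$ to $T_0$ one at a time. This gives

$$X(\delta_{T_0})-X(\delta_{-T_0})\le14\,k\beta\varepsilon\,T_0/h^2 .$$

By Lemma A.1, either $k\beta\varepsilon>T_0/2000$ or the left side is at least $1.9$. In both cases

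$$\varepsilon\ge\frac{h^2}{2000\,k\beta T_0}\ge\frac{h^2}{2000\,k\beta(\beta b+h)}\ge cR.\qquad∎$$

### A.4 Proof of Lemma 3.6

Fix all coordinates but the $i$-th. Let $\delta_x,\delta_y$ be the increments of $x,y$ from $s_i-\frac h2$ to $s_i+\frac h2$. The hypothesis at the two endpoints gives

$$|s_i\delta_x+\delta_y|\le\tfrac h2\delta_x+\varepsilon .$$

The functions $x_h,y_h$ are $C^1$. Dividing by $h$ and averaging over the other coordinates of $\xi$ yields

$$|s_i\,\partial_ix_h(s)+\partial_iy_h(s)|\le\frac h2\,\partial_ix_h(s)+\frac\varepsilon h\qquad(s\in[-T,T]^m). \tag{3}$$

We now dilate $r$. For $\lambda\ge1$, define

$$\Phi(\lambda)=\int_{\mathbb R}\Big(x_h\big([t\mathbf 1+\lambda r]_T\big)-x_h\big(T\operatorname{sign}(t)\mathbf 1\big)\Big)dt ,$$

$$a_i(t)=\partial_ix_h\big([t\mathbf 1+\lambda r]_T\big)\,\mathbb 1\{|t+\lambda r_i|<T\}.$$

The integrand of $\Phi$ is Lipschitz in $\lambda$, and its support in $t$ is bounded locally uniformly in $\lambda$. So $\Phi$ is locally Lipschitz, with $\Phi'(\lambda)=\int\sum_ir_ia_i(t)\,dt$.

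The sum $\sum_ia_i(t)$ is the $t$-derivative of $x_h([t\mathbf 1+\lambda r]_T)$. Hence $\int\sum_ia_i\,dt\le2$. Integration by parts on each half-line also gives $\int t\sum_ia_i\,dt=-\Phi(\lambda)$.

The path $t\mapsto[t\mathbf 1+\lambda r]_T$ runs from $-T\mathbf 1$ to $T\mathbf 1$. Each coordinate moves at unit speed for time $2T$, during which it equals $t+\lambda r_i$. Integrate (3) along the path and sum over the moving coordinates. This gives

$$|\lambda\Phi'(\lambda)-\Phi(\lambda)+D|\le E,\qquad E:=h+\frac{2m\varepsilon T}h .$$

The derivative of $(\Phi(\lambda)-D)/\lambda$ is therefore at most $E/\lambda^2$ in absolute value. Integrating over $[1,\infty)$ yields

$$\Big|\Phi(1)-D-\lim_{\lambda\to\infty}\Phi(\lambda)/\lambda\Big|\le E .$$

Finally, substitute $\lambda t$ for $t$ in $\Phi$. By dominated convergence,

$$\lim_{\lambda\to\infty}\frac{\Phi(\lambda)}{\lambda}=\int_{\mathbb R}\Big(x_h\big(T\operatorname{sign}(t\mathbf 1+r)\big)-x_h\big(T\operatorname{sign}(t)\mathbf 1\big)\Big)dt .$$

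Subtracting this from $\Phi(1)$ gives the integral in the lemma. ∎

### A.5 Proof of Theorem 3.5

Put

$$W=\frac1{eG}\sqrt{\frac Ln},\qquad w=W\sin\frac1{42L}\ \ge\ \frac W{43L}.$$

We first show that the labels reveal little beyond $L$ moments of a distribution on $[-W,W]$. We then show that these moments do not determine its median to within $w$.

**Lemma A.2.** *Let $L\le n$, and let $\nu,\nu'$ be distributions on $[-W,W]$ with the same first $L$ moments. For every $i$ and $\theta$,*

$$\big\|\mathbb E_{r\sim\nu}P^i_{\theta+re_1}-\mathbb E_{r\sim\nu'}P^i_{\theta+re_1}\big\|_1\le2e^{-3L/4}.$$

*Proof.* For complex $t$ with $|\operatorname{Im}t|\le1$,

$$|\operatorname{sig}(t)|+|\operatorname{sig}(-t)|=\frac{\cosh(\operatorname{Re}t/2)}{|\cosh(t/2)|}\le\frac1{\cos(\operatorname{Im}t/2)}\le e^{(\operatorname{Im}t)^2/4}.$$

For complex $r$ with $|r|\le eW$, each logit has imaginary part at most $\sqrt{L/n}$ in absolute value. So $r\mapsto P^i_{\theta+re_1}\in\mathbb C^{\{0,1\}^n}$ is analytic on this disc, with $\ell_1$ norm at most $e^{L/4}$.

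By Cauchy's estimate, its Taylor polynomial of degree $L$ has $\ell_1$ error at most $e^{L/4}\sum_{l>L}e^{-l}\le e^{-3L/4}$ on $[-W,W]$. That polynomial has the same mean under $\nu$ and $\nu'$. ∎

**Lemma A.3.** *There are distributions $\nu^+,\nu^-$ on $[-W,W]$ with the same first $L$ moments such that $\nu^\pm(\{\pm w\})\ge\frac78$. Their tail functions $q^\pm(u)=\nu^\pm((u,\infty))$ satisfy $\int|q^+-q^-|\,du\le8w$.*

*Proof.* Let $K$ be the de la Vallée-Poussin kernel [16]. It is a trigonometric polynomial of degree at most $2L$ with $\int_{-\pi}^{\pi}|K|\le3$. It satisfies $\int Q(\varphi+\psi)K(\psi)\,d\psi=Q(\varphi)$ for all trigonometric polynomials $Q$ of degree at most $L$. Bernstein's inequality for the integral norm gives $\int|K'|\le6L$.

Let $\varphi_0=1/(42L)$. Let $\varrho$ be the image of the signed measure $(K(\varphi-\varphi_0)-K(\varphi+\varphi_0))\,d\varphi$ under $\varphi\mapsto W\sin\varphi$. For continuous $Q$,

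$$\int Q\,d\varrho=\int_{-\pi}^{\pi}\Big(Q\big(W\sin(\psi+\varphi_0)\big)-Q\big(W\sin(\psi-\varphi_0)\big)\Big)K(\psi)\,d\psi .$$

This equals $Q(w)-Q(-w)$ if $Q$ is a polynomial of degree at most $L$. It is at most $6w$ in absolute value if $Q$ is 1-Lipschitz.

The measure $\varrho$ has total mass zero and total variation norm at most $2\varphi_0\cdot6L=2/7$. Its positive and negative parts $\varrho_+,\varrho_-$ therefore have the same mass $a\le1/7$. Take

$$\nu^+=\frac{\delta_w+\varrho_-}{1+a},\qquad\nu^-=\frac{\delta_{-w}+\varrho_+}{1+a}.$$

Then $\nu^+-\nu^-=(\delta_w-\delta_{-w}-\varrho)/(1+a)$, so the moments agree. The means of any 1-Lipschitz function differ by at most $8w$. By Kantorovich duality, this is the bound on the tails. ∎

*Proof of Theorem 3.5.* Set

$$T_0=\beta b+\frac{128W^2}{w},\qquad h=\frac w3,\qquad\alpha=\frac{2k\beta\varepsilon}{h^2}.$$

Since $\beta\le1/64$ and $n\ge CL^3$, we have $T_0\le1/64$, so Section A.2 applies. It suffices to prove that $\alpha T_0>1$. Indeed, this means $\varepsilon>w^2/(18k\beta T_0)$, which is the claimed bound because $w\asymp(nL)^{-1/2}$ and $W^2/w\asymp L^{3/2}n^{-1/2}$.

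Suppose instead that $\alpha T_0\le1$. As $T_0\ge128w$, we then have $k\beta\varepsilon\le T_0/2000$, so Lemma A.1 is available.

Write $F(\nu)=X(\nu*\mathrm{Unif}[-\frac h2,\frac h2])$. Let $T\in[T_0,\frac32T_0]$, to be chosen in Step 3, and let $g(p)=F(p\delta_T+(1-p)\delta_{-T})$. By Lemma A.1,

$$g(p)\in[\tfrac{19}{20},1]\ \text{ for }p\ge\tfrac9{16},\qquad g(p)\in[-1,-\tfrac{19}{20}]\ \text{ for }p\le\tfrac7{16}. \tag{4}$$

Let $\zeta$ be uniform on $[\frac14,\frac34]$, and define

$$\nu^\pm_\zeta=\tfrac12\nu^\pm+\tfrac\zeta2\,\delta_W+\tfrac{1-\zeta}2\,\delta_{-W}.$$

Let $q^\pm_\zeta$ be their tail functions. The random $\zeta$ serves to smooth $g$. Write $[t+\nu]_T$ for the law of $[t+r]_T$ when $r\sim\nu$. We compare

$$A=\mathbb E_\zeta\int_{\mathbb R}\Big(F\big([t+\nu^+_\zeta]_T\big)-F\big([t+\nu^-_\zeta]_T\big)\Big)dt,\qquad B=\mathbb E_\zeta\int_{\mathbb R}\Big(g\big(q^+_\zeta(u)\big)-g\big(q^-_\zeta(u)\big)\Big)du .$$

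**Step 1: Incentives give $|A-B|\le5w/3$.** Condition on the set of special labelers and on the parameters of the ordinary ones. Let $m$ be the number of special labelers, so that $\mathbb Em=k\beta$. By (1), the pair $(x,b'y)$ satisfies the hypothesis of Lemma 3.6 as a function of their first coordinates.

Apply the lemma with the entries of $r$ drawn independently from $\nu^+_\zeta$, and again with $\nu^-_\zeta$. The number $D$ is the same both times. After removing the conditioning, the two terms of the integrand average to $F([t+\nu^\pm_\zeta]_T)$ and, for almost every $t$, to $g(q^\pm_\zeta(-t))$. Subtracting gives

$$|A-B|\le2h+\frac{4k\beta\varepsilon T}{h}\le2h+3h\,\alpha T_0\le5h=\frac{5w}3 .$$

**Step 2: Welfare gives $B\ge3w$.** The integrand vanishes for $|u|>W$. For $|u|<W$ we have $q^\pm_\zeta=(q^\pm+\zeta)/2$. Hence

$$B=\int_{-W}^W\Big(\tilde g\big(q^+(u)\big)-\tilde g\big(q^-(u)\big)\Big)du,\qquad\tilde g(q)=4\int_{q/2+1/8}^{q/2+3/8}g(p)\,dp .$$

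By (4), $\tilde g\ge\frac{19}{20}$ on $[\frac78,1]$ and $\tilde g\le-\frac{19}{20}$ on $[0,\frac18]$. On both intervals,

$$|\tilde g'(q)|=2\,\big|g(\tfrac q2+\tfrac38)-g(\tfrac q2+\tfrac18)\big|\le\tfrac1{10}.$$

For $|u|<w$ we have $q^+\ge\frac78$ and $q^-\le\frac18$. For $u<-w$ both tails are at least $\frac78$, and for $u>w$ both are at most $\frac18$. Lemma A.3 now gives

$$B\ge2w\cdot\tfrac{19}{10}-\tfrac1{10}\cdot8w=3w .$$

**Step 3: Label noise gives $A\le w$ for some $T$.** The integrand of $A$ vanishes for $|t|\ge T+W$.

For $|t|\le T-W$, no clipping occurs. Apply Lemma A.2 to each labeler, conditionally on being special and on her uniform perturbation. The two joint laws of all labels are then within $2ke^{-3L/4}$ in $\ell_1$. This range of $t$ has length at most $1/2$, so it contributes at most $ke^{-3L/4}\le n^{-3/2}\le w/2$.

It remains to bound the two boundary ranges $|t\mp T|\le W$. Inequality (3) holds on $[-\frac32T_0,\frac32T_0]^m$ and implies $\partial_ix_h\ge-2\varepsilon/h^2$. Thus $x_h(s)+\frac{2\varepsilon}{h^2}\sum_is_i$ is nondecreasing in each coordinate. If $\nu$ is supported on $[s,s']\subseteq[-\frac32T_0,\frac32T_0]$, it follows that

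$$F(\delta_s)+\alpha s\ \le\ F(\nu)+\alpha\,\mathbb E_{r\sim\nu}[r]\ \le\ F(\delta_{s'})+\alpha s' .$$

Hence $M(s)=F(\delta_s)+2\alpha s$ is nondecreasing, and $|F(\nu)-F(\nu')|\le M(s')-M(s)$ for any $\nu,\nu'$ supported on $[s,s']$. The function $M$ does not depend on $T$. Its total increase on $[-\frac32T_0,\frac32T_0]$ is at most $2+6\alpha T_0\le8$.

In the boundary ranges, the clipped distributions are supported on $[T-2W,T]$ and $[-T,-T+2W]$ respectively. These ranges therefore contribute at most

$$2W\big(M(T)-M(T-2W)+M(-T+2W)-M(-T)\big).$$

Since $2W\le T_0$, the average of the bracket over $T\in[T_0,\frac32T_0]$ is at most $8\cdot4W/T_0$. For some $T$, the contribution is thus at most $64W^2/T_0\le w/2$. For this $T$ we have $A\le w$.

The three steps give $3w\le B\le A+5w/3\le8w/3$, a contradiction. ∎

### A.6 Proof of Theorem 4.1

We first record the usual MLE bound [10] in expectation.

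**Lemma A.4.** *If $o^i\sim P^i_\theta$ with $\theta\in\Theta_0$, then $\mathbb E\|\hat\theta_i-\theta\|_1^2\le\sigma_i^2$.*

*Proof.* The average negative log-likelihood $\ell$ has Hessian at least $\gamma\Sigma_i$ on the unit ball. First-order optimality of $\hat\theta_i$ therefore gives $\gamma\|\hat\theta_i-\theta\|_{\Sigma_i}\le\|\nabla\ell(\theta)\|_{\Sigma_i^{-1}}$. The labels are independent with variance at most $1/4$, so $\mathbb E\|\nabla\ell(\theta)\|^2_{\Sigma_i^{-1}}\le d/(4n)$. Finally, $\|a\|_1=\max_{z\in[-1,1]^d}\langle a,z\rangle\le\kappa_i\|a\|_{\Sigma_i}$ for every $a$. ∎

*Proof of Theorem 4.1.* Write $\theta=\theta_i$. Let $\hat\theta$ be the MLE from truthful labels, and let $\xi=\hat\theta-\theta$. Call $u$ *misread* if $\operatorname{sign}\langle u,\hat\theta\rangle\ne\operatorname{sign}\langle u,\theta\rangle$.

The weight $[V(u)/\eta]_1$ is nondecreasing in the labeler's vote, and she can change it by at most $2/(k\eta)$. She cannot gain on a direction that is not misread. So any other labels gain at most $2Q/(k\eta)$, where

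$$Q=\sum_j\mathbb E_\omega\big(|\langle u_j,\theta\rangle|\,\mathbb 1\{u_j\text{ is misread}\}\big).$$

A misread direction satisfies $|\langle u,\theta\rangle|\le|\langle u,\xi\rangle|$. Hence $Q\le\Gamma(\xi)\le2\|\xi\|_1$. We claim that also, for $\theta\neq0$,

$$Q\le\frac{4\|\xi\|_1^2}{\tau\|\theta\|_2}. \tag{5}$$

If $\|\xi\|_2\ge\|\theta\|_2/2$, this follows from the first bound. Otherwise write $\hat\theta=\lambda\theta+\xi'$ with $\xi'\perp\theta$. Then $\lambda\ge\frac12$ and $\|\xi'\|_2\le\|\xi\|_2$, and a misread direction satisfies $|\langle u,\theta\rangle|\le2|\langle u,\xi'\rangle|$.

The Gaussians $\langle u_j,\theta\rangle$ and $\langle u_j,\xi'\rangle$ are independent, and the first has density at most $1/(\sqrt{2\pi}\,\tau\|\theta\|_2)$. Therefore

$$Q\le\frac{4\sum_j\mathbb E\langle u_j,\xi'\rangle^2}{\sqrt{2\pi}\,\tau\|\theta\|_2}=\frac{4(1+d\tau^2)\|\xi'\|_2^2}{\sqrt{2\pi}\,\tau\|\theta\|_2},$$

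which implies (5). Take expectations in both bounds on $Q$, and use Lemma A.4 and $\tau=\eta/d$. ∎

### A.7 Proof of Theorem 4.2

Let $\mu$ be the population mean. We have $\mathbb E\|\bar\theta-\mu\|_1\le\sqrt{d/k}$, $\|\mu\|_1\le\Gamma(\mu)$ and $\langle\mu,\hat z\rangle\le\sqrt d$. Consequently,

$$\mathbb E[\mathrm{SubOpt}(\hat z)]\le2\sqrt{d/k}+\eta\sqrt d+\sum_j\mathbb E_\omega\,\mathrm{loss}(u_j), \tag{6}$$

where $\mathrm{loss}(u)=|\langle u,\mu\rangle|-\langle u,\mu\rangle\,\mathbb E\big([V(u)/\eta]_1\big)$.

Fix $u$. Let $a=\langle u,\mu\rangle$, and assume by symmetry that $a>0$. Then $\mathrm{loss}(u)\le2a\Pr(V(u)<\eta)$. Let $\varsigma=\sigma\|u\|_\infty$. If $a<8\varsigma$, the loss is at most $16\varsigma$. So assume $a\ge8\varsigma$.

Let $Z=\langle u,\theta_i\rangle$. Given $\theta_i$, the vote of labeler $i$ is misread with probability at most $\min\{1,\varsigma^2/Z^2\}$, by Lemma A.4 and Markov's inequality. Her expected vote is thus at least $\mathbb E\psi(Z)$, where

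$$\psi(Z)=\operatorname{sign}Z-2\cdot\mathbb 1\{Z\ge0\}\min\{1,\varsigma^2/Z^2\}.$$

Represent $Z$ as $a+SU$ and condition on $S$.

- If $S\le a/2$, then $Z\ge a/2$, so $\psi(Z)\ge7/8$.
- If $S>a/2$, then $Z$ has density at most $1/(2S)$, so $\mathbb E[\psi(Z)\mid S]\ge\min\{1,a/S\}-2\varsigma/S\ge a/(4S)$.

Both bounds are at least $a/(4(a+S))$. We also have $a\le\mathbb E|Z|$ and $\mathbb ES=2\,\mathbb E|Z-a|\le4\,\mathbb E|Z|$. Jensen's inequality gives

$$\mathbb EV(u)\ge v:=\frac{a}{20\,\mathbb E|Z|}.$$

If $v\le2\eta$, the loss is at most $2a\le80\eta\,\mathbb E|Z|$. If $v>2\eta$, independence of the votes gives

$$\Pr(V<\eta)\le\Pr\big(|V-\mathbb EV|>v/2\big)\le\frac2{v\sqrt k},$$

so the loss is at most $80\,\mathbb E|Z|/\sqrt k$. In all cases,

$$\mathrm{loss}(u)\le80\eta\,\mathbb E|\langle u,\theta_1\rangle|+16\sigma\|u\|_\infty .$$

Finally, $\sum_j\mathbb E|\langle u_j,\theta_1\rangle|=\mathbb E\,\Gamma(\theta_1)\le2\sqrt d$ and $\mathbb E\|u_j\|_\infty\le1+\tau\sqrt d\le2$. Substituting into (6) gives $163\sqrt d\,\eta+32d\sigma$. ∎

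### A.8 Proof of Corollary 4.3

The lower bounds are Theorems 3.4 and 3.5. For the upper bounds, run Algorithm 1 with $\eta=\Delta/(326\sqrt d)$. For large enough $C$ we have $\eta\ge k^{-1/2}$ and $32d\sigma\le\Delta/2$, so the algorithm is $\Delta$-optimal by Theorem 4.2. By Theorem 4.1, it is strongly $\varepsilon$-strategyproof on $\Theta_b$ with

$$\varepsilon=O\left(\frac1{k\Delta\sqrt n}\min\Big\{1,\frac1{b\Delta\sqrt n}\Big\}\right)=O(R).\qquad∎$$
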